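# Decomposition of variation of mixed variables when the groups share no common scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Studies with binary, ordinal, truncated, and continuous variables often ask how covariation differs between two groups of subjects. A natural latent Gaussian model writes each group's covariance matrix as a common matrix plus a group-specific matrix of low rank. However, when the marginal transformations are unknown and group-specific, only the correlation matrices can be estimated, and standardization can destroy the low-rank structure. We show how to recover the lost scales without anchor variables and without sparsity of the common matrix. Let $p$ be the number of variables, $n$ the sample size per group, and $r$ the total group-specific rank. For every positive definite common matrix and almost all loadings, the relative scales and the standardized difference of the group-specific matrices are identified when $r$ is below Ledermann's bound. For arbitrary loadings, all but $O(r\log n)$ scales can be estimated with error $O(\sqrt{r\log p/n})$, provided that the standardized common matrix has eigenvalues bounded below and no variable is nearly constant. For large $p$, this order of exceptions is unavoidable at any accuracy polynomial in $n$, because some factors leave every correlation unchanged. A randomized polynomial-time algorithm attains the same order of exceptions, with an error bound larger by a factor $O(r^3\log n)$.

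**KEYWORDS**

displacement rank, latent Gaussian copula model, Ledermann bound, minimax rate, variation decomposition

## 1 | INTRODUCTION

Multi-omics studies record genotypes, expression levels, and protein concentrations on the same subjects. These variables have different types, and their marginal distributions can change with disease status or assay batch. One aim of such studies is to find pathways that are active in one group of patients but not in another. For instance, Liu *et al.* (2022) compared the cytokine and genotype networks of women with and without ascending chlamydial infection. The pathways of interest lie on top of a background of dependence that both groups share and that is usually unknown.

Many methods separate shared from group-specific variation. Jöreskog (1971) fitted factor models to several populations simultaneously. De Vito *et al.* (2019) combined shared and study-specific factors, and Abid *et al.* (2018) contrasted a target covariance matrix with a background one. Related works include Franks and Hoff (2019) and Wang *et al.* (2026). However, these methods need covariance matrices on a common scale. Substituting correlation matrices generally changes the model (Cudeck, 1989).

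For mixed data, correlation matrices are what is available. Fan *et al.* (2017) estimated latent correlations of binary and continuous variables. Quan *et al.* (2018), Yoon *et al.* (2020), and Dey and Zipunnikov (2022) covered ordinal and truncated variables. In all these models the latent variances are absorbed by the unknown margins. Psychometric models restore a common scale by constraining thresholds or other measurement parameters to be equal across groups (Wu and Estabrook, 2016). Liu *et al.* (2022) left the margins free and wrote each latent correlation matrix as $R_g=\Sigma_g+\Sigma_U$, with $\Sigma_g$ of low rank and $\Sigma_U$ sparse. Since both $R_g$ have unit diagonal, this forces $\operatorname{diag}\Sigma_1=\operatorname{diag}\Sigma_2$. A variable that loads on a factor in one group must then load equally heavily in the other, so a factor that is simply switched on in one group is excluded.

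Removing this restriction leads to the following problem: given $R_1$ and $R_2$, find a positive diagonal $D$ for which $R_1-DR_2D$ has low rank. When $R_2=I$, this is classical factor analysis. For that case, Ledermann (1937) counted parameters, Shapiro (1985) proved generic local identification, and Bekker and ten Berge (1997) proved generic global identification. Saunderson *et al.* (2012) and Zhang *et al.* (2022) gave efficient algorithms for incoherent loadings. We know of no corresponding theory for a general $R_2$, where each unknown scale affects a whole row and column.

We develop such a theory. First, we show that Ledermann's bound holds for every background. Second, for arbitrary loadings and a background with eigenvalues bounded below, we determine how many scales can remain ambiguous and bound the minimax error from mixed data. Third, we give a polynomial-time algorithm under the same conditions.

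Section 2 presents the model and the results. Section 3 works out two examples, and Section 4 discusses consequences and limitations. All proofs are in the Supporting Information at the end.

## 2 | METHODOLOGY

In each group $g\in\{1,2\}$, we observe $n$ independent copies of a vector $X_g$ with $p\ge2$ coordinates. We assume that

$$X_{g,j}=h_{g,j}(Z_{g,j}),\qquad Z_g\sim N(0,C_g),\qquad C_g=\Sigma_g+\Sigma_U,\qquad \Sigma_g=\Lambda_g\Lambda_g^T. \tag{1}$$

Here $\Sigma_U$ is positive definite, $\Lambda_g\in\mathbb R^{p\times r_g}$, and $r=r_1+r_2$ satisfies $1\le r<p$. The functions $h_{g,j}$ are nondecreasing, unknown, and unrelated across groups. They cover continuous, truncated, binary, and ordinal variables with any number of levels.

Let $R_g$ be the correlation matrix of $C_g$. Define the *relative scales* $d_j=(C_{2,jj}/C_{1,jj})^{1/2}$, and put $D=\operatorname{diag}(d)$ and $V=\operatorname{diag}(C_1)^{1/2}$. Then

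$$R_1-DR_2D=\Delta,\qquad \Delta=V^{-1}(\Sigma_1-\Sigma_2)V^{-1},\qquad \operatorname{rank}\Delta\le r. \tag{2}$$

Our targets are $d$ and the *contrast* $\Delta$. Knowing $d$ puts both latent covariance matrices on one scale. The model of Liu *et al.* (2022) has $d_j=1$ for all $j$.

For the quantitative results we use two conditions, with fixed $\lambda\in(0,1)$ and $\alpha\in(0,1/2)$.

- **(C1)** $\Sigma_U\succeq\lambda\operatorname{diag}(C_g)$ for $g=1,2$.
- **(C2)** Each $X_{g,j}$ exceeds some cutoff with probability in $[\alpha,1-\alpha]$.

Condition (C1) implies $R_g\succeq\lambda I$ and $d\in\mathcal D=[\lambda^{1/2},\lambda^{-1/2}]^p$. It allows $\Sigma_U$ to be dense and to have many strong factors of its own. The group-specific factors may be weak, sparse, or collinear.

Positive constants $c,C$ depend only on $\lambda$ and $\alpha$. We write $|v|_{(k)}$ for the $k$th largest absolute coordinate of a vector. For a matrix, $\sigma_k(M)$ is the $k$th singular value (zero if there are fewer than $k$), $\|M\|=\sigma_1(M)$, and $\|M\|_{\max}$ is the largest absolute entry.

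### 2.1 | Identification of the relative scales

We call two parameters $(\Sigma_U,\Lambda_1,\Lambda_2)$ *equivalent* if they give the same $(R_1,R_2)$. Equivalent parameters generate the same data under suitable margins.

**Theorem 1.** *(a) Suppose $(p-r)^2>p+r$. For every positive definite $\Sigma_U$ and Lebesgue-almost all $(\Lambda_1,\Lambda_2)$, every equivalent parameter has the same $d$ and the same $\Delta$.*

*(b) Suppose $(p-r)^2<p+r$. For almost all $(\Sigma_U,\Lambda_1,\Lambda_2)$, the equivalent parameters give a continuum of values of $d$.*

With $\Sigma_U$ diagonal and $r_2=0$, part (a) gives the theorem of Bekker and ten Berge (1997). Thus an arbitrary unknown background costs nothing in the number of factors allowed.

A generic result does not cover sparse loadings, which are the usual description of a pathway. We therefore study the worst case. Let $K(t)$ be the supremum of $\#\{j:|d_j-d_j'|>t\}$ over all $p$ and all equivalent pairs of parameters that satisfy (C1).

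**Theorem 2.** *(a) For all $r_1,r_2$ and $0<t\le c$,*

$$c\,r\log(1/t)\le K(t)\le C\,r\log(1/t).$$

*(b) For every $\delta>0$, all $\lambda\le\lambda_0(\delta)$, all $t\le t_0(\lambda,\delta)$, and all $r_1,r_2$,*

$$1-\delta\le\frac{K(t)}{(2/\pi^2)\,r\log(1/\lambda)\log(1/t)}\le1+\delta.$$

The number of ambiguous variables is therefore bounded independently of $p$, and it grows only logarithmically as the background becomes ill-conditioned. If both parameters have a diagonal $\Sigma_U$, a rank comparison within each group shows that at most $2r$ scales differ. The factor $\log(1/t)$ is the price of a general background.

### 2.2 | Estimation from mixed data

We dichotomize each variable at a cutoff whose sample exceedance proportion is closest to $1/2$. We then estimate each correlation by the value in $[-1+\lambda,1-\lambda]$ whose bivariate normal probability, given the two sample proportions, is closest to the joint sample exceedance proportion. Call the resulting symmetric matrix, with unit diagonal, $\widehat R_g$. The following standard bound is the only property of $\widehat R_g$ that we use, so Kendall's $\tau$ estimators with the same property can be substituted.

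**Proposition 1.** *Under (C1) and (C2), $\max_g\|\widehat R_g-R_g\|_{\max}\le C\sqrt{\log p/n}$ in expectation and with probability at least $1-p^{-2}$.*

We estimate the scales by solving

$$(\widehat d,\widehat L)\in\operatorname*{argmin}_{\widetilde d\in\mathcal D,\ L=L^T,\ \operatorname{rank}L\le r}\|\widehat R_1-\widetilde D\widehat R_2\widetilde D-L\|_{\max}. \tag{3}$$

Let $\mathcal M_k=\inf_{\widehat d}\sup\mathbb E|\widehat d-d|_{(k)}$, where the supremum is over all parameters and margins satisfying (C1) and (C2). This is the best accuracy attainable simultaneously for all but $k-1$ variables.

**Theorem 3.** *For $1\le k\le p$, the estimator (3) attains*

$$\mathcal M_k\le C\left\{e^{-ck/r}+\sqrt{\frac{r\log p}{n}}\right\}.$$

*If $p\ge8(k+r)$, then*

$$\mathcal M_k\ge c\left\{e^{-Ck/r}+\min\left(1,\sqrt{\frac{\log(p/k)}{n}}\right)\right\}.$$

For example, let $r$ be fixed and $n\le p\le e^{\sqrt n}$. With $Cr\log n$ exceptions, the optimal error is of order $\sqrt{\log p/n}$. With $cr\log n$ exceptions, it is polynomially larger.

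For any $\widehat d\in\mathcal D$, the matrix $\widehat\Delta=\widehat R_1-\widehat D\widehat R_2\widehat D$ satisfies

$$|\widehat\Delta_{jl}-\Delta_{jl}|\le C\Big(\max_g\|\widehat R_g-R_g\|_{\max}+|\widehat d_j-d_j|+|\widehat d_l-d_l|\Big).$$

Our upper bounds thus also hold for every entry of the contrast outside the exceptional rows and columns.

### 2.3 | A polynomial-time algorithm

Problem (3) is not convex, so we replace it by two nested procedures. The inner one calibrates a block of variables. It works with precision matrices, whose difference on the true scale also has rank at most $r$ and whose norms are bounded under (C1). Its diagonal update resembles that of Zhang *et al.* (2022). Its deletion step follows the filtering idea of Diakonikolas *et al.* (2019).

> **ALGORITHM 1** Calibration of a block
>
> **Input:** an index set $J$, the matrices $\widehat R_g$, and $r,\lambda,\eta$.
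>
> **Initialization:** Let $\widehat\Theta_g=(\widehat R_{g,JJ})^{-1}$, $b=3/\lambda^2$, $H=8b^2$, $A=J$, $t=1/\lambda$, and $w_j=1$ for $j\in J$. Write $M(w)=\widehat\Theta_1-\operatorname{diag}(w)^{1/2}\widehat\Theta_2\operatorname{diag}(w)^{1/2}$.
>
> While $t\ge16\eta/\lambda^3$, do the following.
>
> 1. While $\sigma_{2r}(M(w)_{AA})>Ht$, let $P$ project onto the $2r$ eigenvectors of $M(w)_{AA}$ with the largest absolute eigenvalues, and delete from $A$ one index $j$ drawn with probability $P_{jj}/(2r)$.
> 2. Let $\widehat L$ be the part of the spectral decomposition of $M(w)_{AA}$ with absolute eigenvalues above $Ht$.
> 3. Simultaneously for $j\in A$, replace $w_j$ by $w_j+(M(w)_{jj}-\widehat L_{jj})/\widehat\Theta_{2,jj}$, clipped to $[\lambda,1/\lambda]$. Halve $t$.
>
> **Output:** $\widehat d_j=w_j^{-1/2}$ for $j\in J$.

When $p$ is large, only small blocks can be inverted reliably. The outer procedure finds blocks that need recalibration, using the maximal-volume principle of Goreinov and Tyrtyshnikov (2001). The constants $A_1,A_2$ depend only on $\lambda$ and are fixed in Appendix D.

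> **ALGORITHM 2** Calibration of all variables
>
> **Input:** the matrices $\widehat R_g$, and $r,\lambda,\varepsilon$.
>
> **Initialization:** Let $\widehat d=(1,\dots,1)$, $s=2r+1$, $m=\lceil A_1r\log(1/\varepsilon)\rceil$, and $\tau=A_2m\varepsilon$. If $4m\varepsilon>\lambda$, stop.
>
> 1. Set $J=\emptyset$.
> 2. Let $M$ be $\widehat R_1-\widehat D\widehat R_2\widehat D$ restricted to the indices outside $J$. Run $s$ steps of Gaussian elimination with complete pivoting. Stop if at some step no remaining entry exceeds $\tau$ in absolute value.
> 3. Start from the pivot rows $B$ and columns $B'$. Exchange one row, one column, or one of each, as long as this more than doubles $|\det M_{BB'}|$.
> 4. If $\sigma_{2r}(M_{BB'})\le s\tau$, stop. Otherwise add $B\cup B'$ to $J$.
> 5. If $|J|<m$, go to Step 2. Otherwise recompute $\widehat d_J$ by Algorithm 1 with $\eta=2m\varepsilon$, and go to Step 1.
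>
> **Output:** $\widehat d$.

**Theorem 4.** *Assume (C1), and let $\widehat R_1,\widehat R_2$ be symmetric with unit diagonal.*

*(a) Suppose $\max_g\|\widehat R_g-R_g\|_{\max}\le\varepsilon$, where $0<\varepsilon\le1/2$. Algorithm 2 uses an expected number of arithmetic operations and eigendecompositions that is polynomial in $p$ and $\log(1/\varepsilon)$. Its output satisfies*

$$|\widehat d_j-d_j|\le Cr^{7/2}\varepsilon\log(1/\varepsilon)$$

*for all but $Cr\log(1/\varepsilon)$ indices.*

*(b) Suppose $\max_g\|\widehat R_g-R_g\|\le\eta$, where $0<\eta\le\lambda/2$. Suppose also that the orthogonal projection onto the column space of $R_1^{-1}-(DR_2D)^{-1}$ has diagonal entries at most a sufficiently small $c$. Then Algorithm 1, run on all $p$ variables, deletes no index and gives $\max_j|\widehat d_j-d_j|\le C\eta$.*

By Proposition 1, part (a) applies to mixed data with $\varepsilon=C\sqrt{\log p/n}$. Part (b) shows that incoherence removes the exceptions, and it permits $r$ to be proportional to $p$. It requires accuracy in operator norm, for which $\eta=p\varepsilon$ is always a valid bound.

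## 3 | TWO EXACT EXAMPLES

**Example 1: ignoring the scales.** Let $\Sigma_U$ be any positive definite correlation matrix, $\Sigma_1=\mathbf 1\mathbf 1^T$, and $\Sigma_2=0$. The groups differ by one factor. Nevertheless, $R_1-R_2=(\mathbf 1\mathbf 1^T-\Sigma_U)/2$ has rank at least $p-1$. A decomposition of the correlation matrices themselves therefore needs at least $p-1$ group-specific factors. Taking $d_j=2^{-1/2}$ restores rank one.

**Example 2: an invisible factor.** Fix $x_0\in(0,1)$, $h>0$, and a length $\ell$. For $0\le j<\ell$, put

$$x_j=x_0e^{-hj},\qquad q_j=\frac{1-x_j}{1+x_j},\qquad u_j=(1-q_j^2)^{1/2}.$$

Let $Q=\operatorname{diag}(q)$, and define

$$\Gamma_{jl}=\frac{u_ju_l}{1-q_jq_l}=\frac{2\sqrt{x_jx_l}}{x_j+x_l}=\operatorname{sech}\frac{h(j-l)}2.$$

The first expression gives

$$\Gamma=Q\Gamma Q+uu^T. \tag{4}$$

Adding the factor $u$ to the background $Q\Gamma Q$ thus changes every variance and no correlation.

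This background need not be close to singular. By Poisson summation, the Toeplitz matrix $\Gamma$ has symbol $(2\pi/h)\sum_{i\in\mathbb Z}\operatorname{sech}\{\pi(\omega+2\pi i)/h\}$ for $|\omega|\le\pi$. Keeping the term $i=0$ gives one lower bound on its eigenvalues, and Gershgorin's theorem gives another. For every $\ell$,

$$\Gamma\succeq\gamma(h)I,\qquad \gamma(h)=\max\left\{\frac{2\pi}{h}e^{-\pi^2/h},\ 1-\frac4{e^{h/2}-1}\right\}. \tag{5}$$

The proof of Theorem 2 shows that this example is asymptotically extremal.

## 4 | DISCUSSION

We have shown that a low-rank difference between two groups carries enough information to put almost all of their latent variables on a common scale. This removes the equal-diagonal restriction from the latent mixed Gaussian copula model and makes sparsity of the background unnecessary for estimating the contrast.

With two groups and an unrestricted background, the target is the contrast rather than $\Sigma_1$ and $\Sigma_2$ separately. The contrast gives the full decomposition when one group is a control, that is, when $r_2=0$. A third group also suffices if $(\Lambda_1,\Lambda_2,\Lambda_3)$ has full column rank. Writing $\Delta_{1g}=\Sigma_1-\Sigma_g$ on the recovered scale, direct multiplication then gives $\Sigma_1=2\Delta_{12}(\Delta_{12}+\Delta_{13})^+\Delta_{13}$.

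Several limitations remain. The sampling terms in Theorem 3 differ by a factor $\sqrt r$ and in their logarithms, and Algorithm 2 loses a further factor $r^3\log(1/\varepsilon)$. Theorem 1 does not treat equality in Ledermann's bound. The estimators require an upper bound on $r$ and a lower bound on $\lambda$, and they do not report which variables are exceptional. The constants in the algorithms are conservative, and we have not studied numerical performance.

## SUPPORTING INFORMATION

### Appendix A | Proof of Theorem 1

We use three facts about semialgebraic sets (Bochnak *et al.*, 1998). They are finite unions of smooth manifolds. Projection does not increase dimension. The dimension of a set is at most that of its projection plus the largest fiber dimension.

Put $m=p-r$, $S=\Sigma_U$, and $\Omega=\operatorname{diag}(I_{r_1},-I_{r_2})$. The hypothesis in (a) reads $m(m+1)/2>p$. An equivalent parameter with scales $d'\ne d$ gives a positive diagonal matrix $E=D'D^{-1}\ne I$ with $\operatorname{rank}(C_1-EC_2E)\le r$. Equivalently,

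$$\operatorname{rank}(\Lambda\Omega\Lambda^T-N)\le r,\qquad \Lambda=(\Lambda_1,E\Lambda_2),\qquad N=ESE-S. \tag{A1}$$

The diagonal of $N$ shows that $N\neq0$.

*Step 1. The set of $E$ with $\operatorname{rank}N=k$ has dimension at most $k$.*

Along a smooth curve of symmetric matrices of constant rank, the derivative vanishes as a quadratic form on the kernel. A tangent vector $\dot E$ therefore satisfies $\sum_j\dot E_{jj}g_j=0$, where $g_j(x)=x_j(SEx)_j$ is a quadratic form on $\ker N$.

The form $\sum_jE_{jj}g_j(x)=x^TESEx$ is positive definite on this space of dimension $p-k$. Each real multiple of $g_j$ is a product of two linear forms, so it has at most one positive eigenvalue. Any subfamily spanning the $g_j$ must therefore have at least $p-k$ members. Hence the linear relations among the $g_j$ form a space of dimension at most $k$.

*Step 2. For fixed $N$ of rank $k\ge1$, the full-rank $\Lambda$ satisfying (A1) form a set of codimension greater than $k$.*

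Let $\mathcal K=\ker\Lambda^T=\ker(\Lambda\Omega\Lambda^T)$ and $\mathcal K'=\ker(\Lambda\Omega\Lambda^T-N)$. Any two of $\mathcal K$, $\mathcal K'$, and $\ker N$ have the same intersection. Let $i$ be its dimension. Work on a smooth piece on which $i$ and $m'=\dim\mathcal K'\ge m$ are constant.

A tangent vector satisfies $(\dot\Lambda^Tx)^T\Omega\Lambda^Tx=0$ for $x\in\mathcal K'$. As $\dot\Lambda$ ranges over $\mathbb R^{p\times r}$, the left side ranges over all quadratic forms on $\mathcal K'$ that vanish on $\mathcal K\cap\mathcal K'$. The codimension is thus at least

$$m(m+1)/2-i(i+1)/2. \tag{A2}$$

Also, the restriction of $\Lambda^T$ to $\ker N$ is an $r\times(p-k)$ matrix of rank $p-k-i$. The codimension is thus at least

$$i\{k-(m-i)\}. \tag{A3}$$

We have $x^TNy=0$ for $x\in\mathcal K$ and $y\in\mathcal K'$. The images of these spaces in $\mathbb R^p/\ker N$ have dimensions $m-i$ and $m'-i$, and they are orthogonal for a nondegenerate form. It follows that $2(m-i)\le k$. There are three cases.

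- If $i\le1$, then (A2) is at least $p+1-i$, which exceeds $k$ because $i\le p-k$.
- If $i\ge3$, then (A3) is at least $3k/2>k$.
- If $i=2$, then (A3) exceeds $k$ unless $k=2(m-2)$. In that case $m>2$, and (A2) equals $(m-2)(m+3)/2>k$.

*Step 3.* For fixed $E$, the map $(\Lambda_1,\Lambda_2)\mapsto\Lambda$ is a linear isomorphism. By Steps 1 and 2, the triples $(E,\Lambda_1,\Lambda_2)$ that satisfy (A1) with $E\ne I$ and $\Lambda$ of full rank form a set of dimension less than $pr$.

It remains to treat $\operatorname{rank}\Lambda=r-a$ with $a\ge1$. Put $\mathcal K=\ker\Lambda^T$, now of dimension $m+a$, and keep $\mathcal K'$ as above. We still have $\mathcal K\cap\mathcal K'=\mathcal K\cap\ker N$. With $i$ the dimension of this space, the derivations of (A2) and (A3) are unchanged.

To recover the remaining inequality, note that $Nx=\Lambda\Omega\Lambda^Tx$ for $x\in\mathcal K'$. Hence $\Omega\Lambda^T$ maps $\mathcal K'\cap\ker N$ into $\ker\Lambda$, which has dimension $a$. This gives $\dim(\mathcal K'\cap\ker N)\le i+a$. The spaces $\mathcal K$ and $\mathcal K'$ are still $N$-orthogonal, so

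$$(m+a-i)+(m'-i-a)\le k.$$

Thus $2(m-i)\le k$ again, and the three cases apply as before. All triples satisfying (A1) with $E\neq I$ therefore project to a null set of loadings. Since $d$ determines $\Delta$ by (2), part (a) follows.

*Part (b).* Take $(\Lambda_1,\Lambda_2)$ of full rank, and let $\mathcal K$ be the kernel of its transpose. Near $E=I$, the condition $\operatorname{rank}(C_1-EC_2E)\le r$ is the vanishing of an $m\times m$ symmetric Schur complement. Its differential sends $\dot E$ to the form $-2\sum_j\dot E_{jj}x_j(Sx)_j$ on $\mathcal K$.

Since $p>m(m+1)/2$, we can choose $\mathcal K\cong\mathbb R^m$ so that the coordinates $x_j$ include all the linear forms $y_a$ and $y_a+y_b$, $a<b$. With $S=I$, the differential is then onto. Surjectivity is the nonvanishing of a rational function of the parameters, so it holds almost everywhere.

The implicit function theorem now gives a manifold of solutions $E$ of positive dimension. For $E$ near $I$, we can write $C_1-EC_2E=\Lambda_1'\Lambda_1'^T-\Lambda_2'\Lambda_2'^T$ with $\Lambda_g'$ near $\Lambda_g$. Then $\Sigma_U'=C_1-\Lambda_1'\Lambda_1'^T$ is positive definite and defines an equivalent parameter. ∎

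### Appendix B | A counting inequality

The next lemma adapts the rational-function method for matrices of low displacement rank (see Beckermann and Townsend, 2017). We use traces and inertia, so that no upper bound on the spectrum is needed.

**Lemma 1.** *Let $R\succeq\lambda I$ be a correlation matrix and $d,d'\in\mathcal D$. Suppose*

$$DRD-D'RD'=L+W,\qquad \|W\|_{\max}\le\eta,$$

*where $L$ is symmetric with $s_+$ positive and $s_-$ negative eigenvalues, and $s\ge\max(1,s_++s_-)$ is an integer. Put $x_j=(d_j-d_j')/(d_j+d_j')$.*

*(a) Let $f(x)=\prod_{i=1}^\nu(x-z_i)/(x+z_i)$ with all $z_i>0$. If $x_j\ge a>0$ for all $j\in J$, then*

$$|J|-\nu s_+\le|J|\left\{\frac{\max_{j\in J}f(x_j)^2}{\lambda}+\frac{\sqrt{|J|}\,\eta}{2\lambda^2a}\right\}. \tag{B1}$$

*The same holds with $(-x_j,s_-)$ in place of $(x_j,s_+)$.*

*(b) For all $k$, $|d-d'|_{(k)}\le C(e^{-ck/s}+\sqrt s\,\eta)$.*

*Proof.* Let $X=\operatorname{diag}(x)$. The identity

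$$2(d_jd_l-d_j'd_l')=(d_j+d_j')(d_l+d_l')(x_j+x_l)$$

gives $XR+RX=\widetilde L+\widetilde W$, where $\widetilde L$ is congruent to $L$ and $\|\widetilde W\|_{\max}\le\eta/(2\lambda)$. Restrict all matrices to $J$.

Define $\phi_i(x)=\sqrt{2z_i}\,(x+z_i)^{-1}\prod_{l<i}(x-z_l)/(x+z_l)$. Telescoping gives

$$1-f(x)f(y)=(x+y)\sum_{i=1}^\nu\phi_i(x)\phi_i(y).$$

Consequently,

$$R=f(X)Rf(X)+\sum_{i=1}^\nu\phi_i(X)\widetilde L\phi_i(X)+W',\qquad W'_{jl}=\widetilde W_{jl}\,\frac{1-f(x_j)f(x_l)}{x_j+x_l}.$$

Since $|f|\le1$ on $(0,\infty)$, we have $\|W'\|_{\max}\le\eta/(2\lambda a)$.

The middle sum has at most $\nu s_+$ positive eigenvalues. We may assume $|J|>\nu s_+$. Let $\Pi$ project onto a subspace of dimension $|J|-\nu s_+$ on which that sum is negative semidefinite. Then

$$\lambda(|J|-\nu s_+)\le\operatorname{tr}(\Pi R)\le\sum_{j\in J}f(x_j)^2+\sqrt{|J|}\,\|W'\|_F,$$

which gives (B1). Exchanging $d$ and $d'$ treats negative $x_j$.

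For (b), fix $\nu$ with $9^{-\nu}\le\lambda/4$, and take all $z_i=a$. Then $f^2\le\lambda/4$ on $[a,2a]$. Suppose $a\ge a_0=2\sqrt{3\nu s}\,\eta/\lambda^2$. If $2\nu s+1$ of the $x_j$ lay in $[a,2a]$, then (B1) for these indices would give $|J|\le2\nu s$, a contradiction. Thus at most $4\nu s$ of the $|x_j|$ lie in $[a,2a]$.

All $|x_j|$ are below 1. Summing over dyadic intervals gives $|x|_{(k)}\le\max\{2a_0,\,2^{1-k/(4\nu s)}\}$. Finally, $|d_j-d_j'|\le2\lambda^{-1/2}|x_j|$. ∎

### Appendix C | Proofs of Theorem 2, Proposition 1, and Theorem 3

**Proof of Theorem 2.** For equivalent parameters, $DR_2D-D'R_2D'=\Delta'-\Delta$ has rank at most $2r$. Lemma 1(b) with $\eta=0$ gives the upper bound in (a).

For the upper bound in (b), we use geometrically spaced zeros, as in Newman (1964). Fix $\theta\in(0,1)$. Since $\int_0^\infty\log\tanh(v/2)\,dv=-\pi^2/4$, there are $T$ and $h_0$, depending only on $\theta$, such that

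$$4\int_h^T\log\tanh(v/2)\,dv\le-(1-\theta)\pi^2\qquad\text{for }h\le h_0.$$

Take $h=(1-\theta)\pi^2/\log\{1/(\theta\lambda)\}$, which is at most $h_0$ for small $\lambda$. Put $a=t\sqrt\lambda/2$. Let the zeros of $f$ be all $e^{ih}$ with $i\in\mathbb Z$ and $ih\in[\log a-T,\,T]$. Their number satisfies $\nu\le1+\{\log(1/a)+2T\}/h$.

For $x\in[a,1]$, the factor with zero $e^{ih}$ has modulus $\tanh(|\log x-ih|/2)$. On each side of $\log x$, the $l$th nearest point $ih$ is within distance $lh$, for $l\le T/h$. By monotonicity,

$$\log f(x)^2\le4\sum_{1\le l\le T/h}\log\tanh(lh/2)\le\frac4h\int_h^T\log\tanh(v/2)\,dv\le\log(\theta\lambda).$$

If $|d_j-d_j'|>t$, then $|x_j|\ge a$. Applying (B1) to both signs gives

$$K(t)\le\frac{2r}{1-\theta}\left\{1+\frac{\log(1/a)+2T}{h}\right\}.$$

Choosing $\theta$, then $\lambda$, and then $t$ small proves the upper bound in (b).

For the lower bounds, let $\Sigma_U$ be block diagonal with $2r$ copies of $Q\Gamma Q$ from Example 2, padded by an identity matrix if necessary. In the first parameter, group 1 has the factor $u$ on each of the first $r_1$ blocks, and group 2 has it on each of the next $r_2$ blocks. The second parameter uses the other $r$ blocks in the same way.

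By (4), the two parameters are equivalent. By (5), both satisfy (C1) whenever $q_0^2\gamma(h)\ge\lambda$. At position $j$ of every block, one parameter has scale 1 and the other has scale $q_j^{\pm1}$. These differ by at least $x_j$. Taking $\ell$ large gives

$$K(t)\ge(2r/h)\log(x_0/t).$$

For (a), choose $x_0$ small and $h$ large, depending on $\lambda$. For (b), choose $x_0=1/3$ and $h=\pi^2/\log(1/\lambda)$. Then $q_0=1/2$, and $\gamma(h)\ge2\pi\lambda/h\ge4\lambda$ for small $\lambda$. ∎

**Proof of Proposition 1.** Let $\xi$ be the largest difference between the empirical and true probabilities of the events $\{X_{g,j}>a,\,X_{g,l}>a'\}$, over all $g,j,l,a,a'$. Quadrants form a Vapnik–Chervonenkis class. The bounded-differences inequality and a union bound therefore give $\mathbb P\{\xi>C\sqrt{(\log p+y)/n}\}\le e^{-y}$ for $y>0$.

Suppose $\xi\le\alpha/4$. By (C2), the empirical and true proportions at the chosen cutoffs lie in $[\alpha/2,1-\alpha/2]$. Each exceedance event is almost surely an exceedance event for the latent normal variable, and $|R_{g,jl}|\le1-\lambda$ for $j\ne l$.

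On this compact range, the bivariate normal probability is Lipschitz in the two proportions. Its derivative in the correlation is the bivariate normal density, which is at least $c$. Hence $\|\widehat R_g-R_g\|_{\max}\le C\xi$. This inequality is trivial when $\xi>\alpha/4$, and the result follows. ∎

**Proof of Theorem 3.** Put $\widehat\varepsilon=\max_g\|\widehat R_g-R_g\|_{\max}$. The objective in (3) is at most $2\widehat\varepsilon/\lambda$ at $(d,\Delta)$. Therefore

$$\|DR_2D-\widehat DR_2\widehat D-(\widehat L-\Delta)\|_{\max}\le4\widehat\varepsilon/\lambda.$$

Lemma 1(b) with $s=2r$ and Proposition 1 give the upper bound.

For the lower bound, take $h_{g,j}(z)=I(z>0)$, which satisfies (C2). If two vectors differ by at least $t$ in $2k$ coordinates, then no vector has $k$th largest error below $t/2$ for both.

First use the pair from the proof of Theorem 2(a), with $\ell=\lceil k/r\rceil$. It needs $2r\ell\le2(k+r)\le p$ variables. The two data distributions coincide, while at least $2k$ scales differ by at least $x_0e^{-hk/r}$. Hence $\mathcal M_k\ge ce^{-Ck/r}$.

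For the sampling term, assume $r_1\ge1$; the other case is symmetric. Fix $u_0>0$ with $1+4u_0^2\le1/\lambda$. For $|J|=2k$ and $0<t\le u_0$, take

$$\Sigma_U=I,\qquad \Sigma_2=0,\qquad \Sigma_1=u_Ju_J^T,\qquad u_J=u_0\mathbf 1+t\mathbf 1_J.$$

These parameters satisfy (C1). Since $p\ge8k$, there are at least $\max\{4,(p/k)^{ck}\}$ such sets whose pairwise symmetric differences have size at least $2k$ (Massart, 2007, Lemma 4.10). On a symmetric difference, the scales $d_j=(1+u_{J,j}^2)^{-1/2}$ differ by at least $ct$.

Revealing $Z_1$ and its factor can only increase Kullback–Leibler divergence. The divergence between two of the data distributions is therefore at most $n\|u_J-u_{J'}\|^2/2\le2nkt^2$. Fano's inequality with $t=c\min\{1,\sqrt{\log(p/k)/n}\}$ completes the proof. ∎

### Appendix D | Proof of Theorem 4

The first lemma shows that excess rank directs the deletion step toward wrongly scaled variables.

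**Lemma 2.** *Let $M$ be symmetric, and let $P$ project onto its $2r$ eigenvectors with the largest absolute eigenvalues. If $\sigma_{2r}(M)>2\sigma_{r+1}(M_{GG})$ for an index set $G$, then $\sum_{j\notin G}P_{jj}\ge r/8$.*

*Proof.* Put $\sigma=\sigma_{2r}(M)$ and $\beta=\sum_{j\notin G}P_{jj}$. Let $I_G$ be the coordinate projection onto $G$, and regard $T=PI_GP$ as an operator on the range of $P$. Since $\operatorname{tr}(P-T)=\beta$, the number $\nu$ of its eigenvalues below $3/4$ is at most $4\beta$. Suppose that $\nu<r/2$, and let $\mathcal V$ be the span of the other eigenvectors.

For $x\in\mathcal V$, put $Yx=I_GT^{-1}x$, with the inverse taken on $\mathcal V$. Then $PYx=x$ and $\|Yx\|^2\le\frac43\|x\|^2$. The vector $z=Yx-x$ is orthogonal to the range of $P$, and $\|z\|^2\le\|x\|^2/3$. Thus

$$|(Yx)^TM(Yx)-x^TMx|=|z^TMz|\le\sigma\|x\|^2/3.$$

By interlacing, the compression of $M$ to $\mathcal V$ has at least $2r-2\nu>r$ singular values of size at least $\sigma$. Hence $\sigma_{r+1}(Y^TMY)\ge2\sigma/3$. The range of $Y$ is supported on $G$ and $\|Y\|^2\le4/3$, so $\sigma_{r+1}(M_{GG})\ge\sigma/2$. This contradicts the hypothesis. Therefore $4\beta\ge\nu\ge r/2$. ∎

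**Lemma 3.** *Suppose $\max_g\|(\widehat R_g-R_g)_{JJ}\|\le\eta\le\lambda/2$. After Algorithm 1, the expected number of $j\in J$ with $|\widehat d_j-d_j|>8\eta\lambda^{-9/2}$ is at most $A_0r\log(1/\eta)$, where $A_0$ depends only on $\lambda$.*

*Proof.* Restrict all matrices to $J$ before inverting. Put $w_j^*=d_j^{-2}$ and

$$L=R_1^{-1}-(DR_2D)^{-1}=-R_1^{-1}\Delta(DR_2D)^{-1},$$

so that $\operatorname{rank}L\le r$. We have $\|\widehat\Theta_g\|\le2/\lambda$, $\|\widehat\Theta_g-R_g^{-1}\|\le2\eta/\lambda^2$, and $\widehat\Theta_{2,jj}\ge1$. In every round,

$$\|M(w^*)-L\|\le4\eta/\lambda^3\le t/4.$$

Call an index *spoiled* from the first time it belongs to $A$ and has $|w_j-w_j^*|>t$ at the end of a round. Initially every error is at most $t$. Let $G$ be the set of unspoiled indices in $A$. On $G$ we have $|\sqrt{w_j}-\sqrt{w_j^*}|\le t/(2\sqrt\lambda)$, so

$$\|(M(w)-L)_{GG}\|\le2t/\lambda^2+t/4\le bt. \tag{D1}$$

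In particular, $\sigma_{r+1}(M(w)_{GG})\le bt$. Since $H\ge2b$, Lemma 2 shows that each deletion removes a spoiled index with conditional probability at least $1/16$.

After Step 1, $\operatorname{rank}\widehat L<2r$ and $\|M(w)_{AA}-\widehat L\|\le Ht$. Thus $(L-\widehat L)_{GG}$ has rank at most $3r$ and norm at most $(H+b)t$. Its absolute diagonal entries sum to at most its nuclear norm, which is at most $3r(H+b)t$. At most $12r(H+b)$ of them exceed $t/4$.

The entry $M(w)_{jj}=\widehat\Theta_{1,jj}-w_j\widehat\Theta_{2,jj}$ is affine in $w_j$. Before clipping, the error after Step 3 is therefore

$$\frac{|M(w^*)_{jj}-\widehat L_{jj}|}{\widehat\Theta_{2,jj}}\le|L_{jj}-\widehat L_{jj}|+t/4. \tag{D2}$$

Clipping does not increase it. Each round thus spoils at most $12r(H+b)$ indices, and there are at most $\log_2(1/\eta)$ rounds.

A spoiled index is deleted at most once, so the expected number of deletions is at most 16 times the bound on the number of spoiled indices. Every index that is neither spoiled nor deleted ends with $|w_j-w_j^*|\le16\eta/\lambda^3$. The map $w\mapsto w^{-1/2}$ has Lipschitz constant $\lambda^{-3/2}/2$ on $[\lambda,1/\lambda]$, which finishes the proof. ∎

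**Proof of Theorem 4(a).** Choose $A_1\ge24A_0$ large enough that $m\ge6r$. If $4m\varepsilon>\lambda$, the claimed error bound is trivial for large $C$, so assume otherwise.

Call $j$ *accurate* if $|\widehat d_j-d_j|\le16m\varepsilon\lambda^{-9/2}$. Choose $A_2\ge1$ so that $|M_{jl}-\Delta_{jl}|\le\tau$ whenever $j$ and $l$ are both accurate.

*Progress.* Suppose that $B$ and $B'$ contain $a$ and $a'$ inaccurate indices, respectively. Then $M_{BB'}$ is within $s\tau$, in operator norm, of a matrix of rank at most $r+a+a'$. If Step 4 does not stop, it follows that $a+a'\ge r$. Hence at least $r/2$ of the at most $6r$ indices in $B\cup B'$ are inaccurate.

Each set $J$ passed to Algorithm 1 therefore has $m\le|J|\le2m$ and contains at least $m/12$ inaccurate indices. Lemma 3 applies with $\eta=2m\varepsilon$, however $J$ was selected. After recalibration, the conditional expected number of inaccurate indices in $J$ is at most $m/24$. The total number of inaccurate indices lies between 0 and $p$ and falls by at least $m/24$ in conditional expectation at each call. The expected number of calls is thus at most $24p/m$.

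*Cost.* Step 3 starts with $|\det M_{BB'}|>\tau^s$, and Hadamard's inequality bounds every such determinant by $(C\sqrt s)^s$. There are thus $O\{s\log(Cs/\varepsilon)\}$ exchanges, each found by examining $O(s^2p^2)$ determinants. Steps 2–4 are repeated at most $p$ times between calls. Algorithm 1 uses at most $|J|$ deletions and $\log_2(1/\varepsilon)$ rounds. The expected cost is therefore polynomial.

*Accuracy.* We claim that, at termination, $M$ is entrywise within $2s(s+1)\tau$ of a matrix of rank at most $s$. This is immediate if the algorithm stops in Step 2.

If it stops in Step 4, consider the residual $M-M_{\cdot B'}M_{BB'}^{-1}M_{B\cdot}$. It vanishes in the rows $B$ and the columns $B'$. Let $z\ne0$ be another of its entries, and let $T$ be $M_{BB'}$ bordered by the corresponding row and column. Then $|\det T|=|z|\,|\det M_{BB'}|$. By Step 3, every $s\times s$ minor of $T$ is at most $2|\det M_{BB'}|$ in absolute value. Cramer's rule gives $\|T^{-1}\|_{\max}\le2/|z|$, and interlacing gives

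$$\frac{|z|}{2(s+1)}\le\sigma_{s+1}(T)\le\sigma_{s-1}(M_{BB'})\le s\tau.$$

This proves the claim.

Symmetrize the approximation and subtract $\Delta$. Outside the final set $J$, which has fewer than $m$ elements, $DR_2D-\widehat DR_2\widehat D$ is then entrywise within $Cr^2m\varepsilon$ of a symmetric matrix of rank at most $2s+r\le7r$. By Lemma 1(b), all but $Cr\log(1/\varepsilon)$ of these indices have error at most $Cr^{5/2}m\varepsilon$. Substituting the value of $m$ proves (a). ∎

**Proof of Theorem 4(b).** We use the notation of Lemma 3 and show by induction that no index is spoiled. Suppose that none is spoiled at the start of a round. By (D1), $M(w)=L+N$ with $\|N\|\le bt$, so Step 1 deletes nothing. Also, $\|L-\widehat L\|\le(H+b)t$.

Let $P_0$ project onto the column space of $L$, and put $P_\perp=I-P_0$. Since $\widehat L=M(w)\widehat L^+M(w)$ and $P_\perp L=0$,

$$\|P_\perp(L-\widehat L)P_\perp\|=\|P_\perp N\widehat L^+NP_\perp\|\le\frac{b^2t^2}{Ht}=\frac t8.$$

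Splitting the $j$th coordinate vector along $P_0$ and $P_\perp$ gives

$$|L_{jj}-\widehat L_{jj}|\le t/8+2\sqrt{(P_0)_{jj}}\,(H+b)t.$$

This is at most $t/4$ when $(P_0)_{jj}\le\{16(H+b)\}^{-2}$. By (D2), every error is then at most $t/2$ after the update, which completes the induction. At termination, $\max_j|\widehat d_j-d_j|\le8\eta\lambda^{-9/2}$. ∎
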